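# Sample size planning for learning subgroups with a $K$-armed randomized experiment: the value of spare leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a $K$-armed randomized experiment must be in order to both learn subgroups and estimate their counterfactual means. The learned decision tree must explain as much heterogeneity as the best tree with $L$ leaves, up to an additive $\epsilon^2$, and its reported means must have root mean squared error at most $\epsilon$. Outcomes are only assumed bounded.

The answer depends abruptly on how many leaves the learned tree may have. With fewer than $L+\lfloor\log_2L\rfloor$ leaves, the minimax sample size has order $\epsilon^{-4}$. From $L+2\lfloor\log_2L\rfloor$ to $2L-2$ leaves, it has order $\epsilon^{-3}$. The usual order $\epsilon^{-2}$ is attainable if and only if $2L-1$ leaves are allowed. In this last regime we also find the joint dependence on $K$, $L$, $\epsilon$ and the leaf budget, up to logarithms. With no cap on leaves and small $\epsilon$, it is $(KL+K^{1/2}L^{3/2})/\epsilon^2$.

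## 1 Introduction

A randomized experiment is often asked to do two jobs: to reveal subgroups that respond differently, and to measure how each treatment performs within them. Ruiz (2024) plans for the second job. For $K$ arms, $L$ subgroups and margin of error $\epsilon$, that plan has order $KL/\epsilon^2$ up to logarithms, with a fixed share of the units set aside for learning the partition. It leaves open whether the partition is informative. Accuracy alone cannot settle this, since the easiest partition to estimate has a single subgroup.

We plan for both jobs together, by requiring the learned tree to compete with the best tree having $L$ leaves. Three kinds of guarantee were previously available for this purpose.

- **Penalized trees** attain the order $\epsilon^{-2}$, but multiply the approximation error by a constant greater than one (Donoho, 1997; Gey and Nédélec, 2005; Chatterjee and Goswami, 2021). When the best tree explains a small share of the heterogeneity, even the one-leaf tree meets such a guarantee.
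- **Least squares over trees with $L$ leaves** has constant one, at the order $\epsilon^{-4}$. This slow rate is typical of selection from a nonconvex class (Lee et al., 1998; Juditsky et al., 2008).
- **Aggregation** has constant one at the order $\epsilon^{-2}$ (Audibert, 2007; Liang et al., 2015). However, a mixture of two trees defines up to $L^2$ subgroups, whose means cost $KL^2/\epsilon^2$ units to estimate.

We describe what lies between $L$ and $L^2$ leaves. The key is that two good trees which disagree can be improved with a few more splits, and the improvement can pay for having chosen the wrong one. Propositions 1 and 2 give the resulting sample sizes, with matching lower bounds over all procedures. To our knowledge, the thresholds, the intermediate order $\epsilon^{-3}$ and the $L^{3/2}$ law are new.

The rest of this section defines the target. Section 2 states the results and estimators. Section 3 describes the experiments behind the lower bounds, and Section 4 discusses limitations. Proofs are in the appendix.

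### 1.1 Tree model for conditional counterfactual means

We observe $(X_i,W_i,Y_i)$ for $i=1,\dots,n$, where $W_i\in\{1,\dots,K\}$ is the treatment and $Y_i=Y_i(W_i)$. The vector $X_i\in\{0,1\}^d$ records the answers to $d$ candidate splits, such as whether a feature exceeds a given threshold. Write $\mathcal T_L$ for the binary trees on these splits with at most $L$ leaves, so that $|\mathcal T_L|\le(4d)^L$. Define

$$
\mu^*(x,w)=\mathbb E[Y(w)\mid X=x],\qquad
\mu_T(x,w)=\mathbb E[Y(w)\mid X\text{ is in the leaf of }T\text{ containing }x].
$$

Let $\|f\|^2=\mathbb E f(X,W)^2$ for a new independent unit. The heterogeneity that $T$ leaves unexplained, and its best value over $\mathcal T_L$, are

$$
R(T)=\|\mu^*-\mu_T\|^2,\qquad R_L=\min_{T\in\mathcal T_L}R(T).
$$

Let $\hat\mu_T$ be the sample mean in each leaf and arm, taken to be $1/2$ in empty cells. With $P_n$ the empirical measure and $\|\cdot\|_n$ its $L^2$ norm, put $\hat R(T)=\|Y-\hat\mu_T\|_n^2$.

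#### 1.1.1 A target that covers both jobs

A procedure returns a tree $\hat T$ with at most $M$ leaves, together with estimates $\hat\mu$ that are constant within each leaf and arm. We allow $M=\infty$. We require

$$
\mathbb P\Big(R(\hat T)\le R_L+\epsilon^2\ \text{ and }\ \|\hat\mu-\mu_{\hat T}\|\le\epsilon\Big)\ge1-\alpha. \tag{1}
$$

We call a tree *competitive* when it satisfies the first inequality. The second inequality is a mean-square version of the guarantee of Ruiz (2024) at a random test point.

## 2 Main result

We begin with a deterministic lemma. Put $k=\lfloor\log_2L\rfloor$. For $T\in\mathcal T_L$, consider two enlargements, each chosen to minimize $\hat R$.

- For $1\le j\le L$, the tree $T^{[j]}$ attaches copies of one tree from $\mathcal T_L$ to at most $j$ leaves of $T$. It has at most $L+j(L-1)$ leaves.
- The tree $T^+$ attaches a path of at most $2k$ splits to one leaf of $T$. It has at most $L+2k$ leaves. Write $\gamma(T)=\hat R(T)-\hat R(T^+)$.

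**Lemma 1 (Disagreement implies room for improvement).** *Fix any data with outcomes in $[0,1]$, and let $T,T'\in\mathcal T_L$.*

*(a) If $\hat R(T)\le\hat R(T')$, then*
$$
\|\hat\mu_{T^{[j]}}-\hat\mu_{T'}\|_n^2\le\frac{9L}{j}\big\{\hat R(T')-\hat R(T^{[j]})\big\}.
$$

*(b) In all cases,*
$$
\|\hat\mu_T-\hat\mu_{T'}\|_n^2\le2^{L^2}\sqrt L\,\big\{\sqrt{\gamma(T)}+\sqrt{\gamma(T')}\big\}.
$$

To interpret the lemma, suppose two trees are at distance $D$. Noise distorts their comparison by about $D/\sqrt n$. Part (a) supplies an improvement of order $D^2$, which leaves a net loss of order at most $1/n$. Part (b) supplies an improvement of order $D^4$ with far fewer splits, which leaves $n^{-2/3}$.

### 2.1 Some regularity conditions

**Assumption 1 (Randomized experiment with bounded outcome).** The units are i.i.d. and $Y(w)\in[0,1]$. The treatment is uniform on the $K$ arms and independent of the features and potential outcomes.

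**Assumption 2 (Parameter range).** We have $K\ge2$, $L\ge2$, $M\ge L$, $d\ge4L$, $0<\alpha\le1/4$ and $0<\epsilon\le1/60$.

Let $n^*$ be the smallest $n$ at which some procedure, possibly randomized, satisfies (1) for every distribution obeying Assumption 1. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 The main result

**Proposition 1 (Main Result: Three regimes).** *Suppose Assumption 2 holds. As $\epsilon\to0$ with the other parameters fixed,*

$$
n^*\asymp
\begin{cases}
\epsilon^{-4},& L\le M<L+\lfloor\log_2L\rfloor,\\
\epsilon^{-3},& L+2\lfloor\log_2L\rfloor\le M\le2L-2,\\
\epsilon^{-2},& M\ge2L-1.
\end{cases}
$$

*For every $M\le2L-2$, the order lies between $\epsilon^{-3}$ and $\epsilon^{-4}$.*

The next result treats the last regime uniformly in the parameters.

**Proposition 2 (Main Result: Arms, leaves and margin of error).** *Suppose Assumption 2 holds and $M\ge2L-1$. Let*

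$$
\Psi=\frac{KL}{\epsilon^2}+\min\left\{\frac{L}{\epsilon^4},\ \frac{K^{1/2}L^{3/2}+L^3/M}{\epsilon^2}\right\}.
$$

*Then*

$$
\frac{c\,\Psi}{(\log L)^{10}}\ \le\ n^*\ \le\ C\,\Psi\log(d/\alpha).
$$

For small $\epsilon$ and up to logarithms, the budget $KL/\epsilon^2$ therefore covers both jobs exactly when $K\gtrsim L$. A two-armed experiment needs $L^2/\epsilon^2$ units when $M=2L-1$. It still needs $L^{3/2}/\epsilon^2$ units when the leaves are unlimited.

### 2.3 Learning the partition

The $\epsilon^{-2}$ bounds come from a two-step rule. First choose $T_1\in\mathcal T_L$ to minimize $\hat R$. Then report $\hat T=T_1^{[j]}$ with its sample means. No holdout set is used. Put

$$
H=2L\log(6d)+\log(3/\alpha).
$$

**Proposition 3 (An explicit sample size).** *Suppose Assumption 1 holds. Let $1\le j\le L$ and $m=L+j(L-1)$. The two-step rule has at most $m$ leaves, and it satisfies (1) whenever*

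$$
n\ \ge\ \frac{17Km+89LH/j}{\epsilon^2}.
$$

The first term pays for estimation and increases with $j$. The second pays for learning and decreases with $j$. Thus a larger tree can call for a smaller experiment.

The rule is modeled on the star estimator of Audibert (2007), with grafting in place of mixing. Its analysis uses the offset idea of Liang et al. (2015).

The $\epsilon^{-3}$ bound uses a different rule: choose $T_1\in\mathcal T_L$ to minimize $\hat R(T)+\hat R(T^+)$, and report $T_1^+$. Appendix A treats depth constraints and partitions other than trees.

### 2.4 Given a fixed sample size

Proposition 2 can be inverted. With $n$ units and no cap on leaves, the largest tree size with which one can compete is, up to logarithms,

$$
L\ \approx\ \min\left\{\frac{n\epsilon^2}{K},\ \max\Big(n\epsilon^4,\ \frac{(n\epsilon^2)^{2/3}}{K^{1/3}}\Big)\right\}.
$$

Planning for estimation alone gives only the first term.

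## 3 Evaluation on three hard experiments

Each lower bound comes from a simple experiment with binary outcomes. The bounds hold even if the feature distribution is known. We give the ideas here and the proofs in Appendix B.

**Two interactions.** The mean contains two $k$-way interactions of nearly equal strength. With fewer than $k$ spare leaves, a tree gains nothing by trying to fit both. It must identify the stronger one, which costs $\epsilon^{-4}$.

**Two rare subgroups.** Each has mass of order $\epsilon$ and takes $L-1$ splits to isolate. A tree with $2L-2$ leaves can isolate only one of them. Choosing correctly costs $\epsilon^{-3}$.

**Many sparse features.** The mean is additive in $4L$ rare features with nearly equal coefficients. A learner who cannot find the largest coefficients must compensate by splitting on pairs of features. Pairwise interactions that vary across arms make the resulting small leaves hard to estimate. Balancing the two difficulties gives $K^{1/2}L^{3/2}$.

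## 4 Discussion and Limitations

The number of leaves plays two roles in a plan: it sets the benchmark, and it limits the reported tree. Using one number for both forces the order $\epsilon^{-4}$. Roughly doubling the second restores $\epsilon^{-2}$.

The threshold $2L-1$ is exact. The number of spare leaves at which $\epsilon^{-3}$ begins is determined only within a factor of two, and our constant in that regime is exponential in $L^2$. We have not optimized the logarithms in Proposition 2. The estimators use exhaustive search, and the sample sizes are worst-case.

The lower bound $K^{1/2}L^{3/2}/\epsilon^2$ relies on the mean-square form of accuracy in (1). It need not hold under a coverage criterion that ignores a fixed share of the population. The $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds use competitiveness alone, so they hold under any notion of accuracy.

## A Extended Main Results

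**Proposition 4 (Other benchmarks).** *Suppose Assumption 1 holds.*

*(a) Let the benchmark in (1) be the best member of any finite family $\mathcal P$ of partitions with at most $L$ cells. A procedure reporting at most $L+1$ subgroups satisfies (1) whenever*

$$
n\ge\frac{17K(L+1)+89L^2\log(3L^2|\mathcal P|^2/\alpha)}{\epsilon^2}.
$$

*(b) Let the benchmark be the best tree of depth at most $k\ge1$, with $d\ge2k$ and $\alpha\le1/4$. Restrict the reported tree to depth at most $k'$. The minimax sample size has order $\epsilon^{-4}$ if $k\le k'<2k$, and order $\epsilon^{-2}$ if $k'\ge2k$.*

By part (a), one spare subgroup suffices when the report need not be a tree.

## B Proofs

Lemmas 2 and 3, used below, are stated and proved in Section B.6. The lower bounds follow the testing methods of Le Cam and Assouad (see Tsybakov, 2009). We also use the standard fact that

$$
\mathbb E e^{t\zeta}\le e^{t^2\sigma^2/2}\ \text{ for all }t\quad\Longrightarrow\quad\mathbb E e^{\zeta^2/(4\sigma^2)}\le\sqrt2. \tag{2}
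$$

### B.1 Proof of Lemma 1

Sample means are orthogonal projections in $\|\cdot\|_n$. Hence, whenever $S'$ refines $S$,

$$
\hat R(S)-\hat R(S')=\|\hat\mu_S-\hat\mu_{S'}\|_n^2. \tag{3}
$$

**Part (a).** Let $O$ be the tree obtained by attaching $T'$ to every leaf of $T$. It refines both trees. Put

$$
G=\hat R(T)-\hat R(O),\qquad u=\hat R(T')-\hat R(T),\qquad v=\hat R(T)-\hat R(T^{[j]}).
$$

All three are nonnegative. By (3), $G$ is a sum of at most $L$ nonnegative terms, one for each leaf of $T$. Attaching $T'$ at the $j$ leaves with the largest terms shows that $v\ge jG/L$. The triangle inequality through $\hat\mu_T$ and $\hat\mu_O$ now gives

$$
\|\hat\mu_{T^{[j]}}-\hat\mu_{T'}\|_n\le\sqrt v+\sqrt G+\sqrt{u+G}\le3\sqrt{L(u+v)/j}.
$$

**Part (b).** We use an ordering of the leaves due to Blum (1992). At each node, call a child with the smaller number of leaves *light*, breaking ties arbitrarily. List the leaves $A_1,A_2,\dots$ of $T$ by always visiting the light child first.

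Let $C_i$ be the conjunction of those conditions on the path to $A_i$ at which the path enters a light child. There are at most $k$ of them, because each at least halves the number of remaining leaves. A point of $C_i$ can leave this path only by entering a light child. Therefore

$$
A_i\subseteq C_i\subseteq A_1\cup\dots\cup A_i.
$$

Do the same for $T'$, and order the pairwise intersections of leaves lexicographically. This gives at most $L^2$ cells $O_i$, and conjunctions $E_i$ of at most $2k$ conditions, with

$$
O_i\subseteq E_i\subseteq O_1\cup\dots\cup O_i. \tag{4}
$$

Let $E$ be any conjunction of at most $2k$ conditions, and let $A$ be a leaf of $T$. Attaching the path of $E$ at $A$ makes $A\cap E$ a leaf. By (3) and Cauchy–Schwarz,

$$
\sum_w\big|P_n[(Y-\hat\mu_T)1_{A\cap E}1_{W=w}]\big|\le\sqrt{P_n(A)\,\gamma(T)}.
$$

Sum over $A$, and repeat the argument for $T'$. With $h=\hat\mu_T-\hat\mu_{T'}$, we obtain

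$$
\sum_w\big|P_n[h\,1_E1_{W=w}]\big|\le\beta:=\sqrt L\big\{\sqrt{\gamma(T)}+\sqrt{\gamma(T')}\big\}.
$$

Let $u_i=P_n[|h|1_{O_i}]$. Within each arm, $h$ is constant on $O_i$. So (4) gives

$$
u_i=\sum_w\big|P_n[h\,1_{O_i}1_{W=w}]\big|\le\beta+\sum_{i'<i}u_{i'}.
$$

By induction, $\sum_iu_i\le2^{L^2}\beta$. Since $|h|\le1$, we have $\|h\|_n^2\le\sum_iu_i$. ∎

### B.2 Proof of Proposition 3 and of the upper bounds

Let $T^\circ\in\mathcal T_L$ attain $R_L$. For each rule below, put

$$
\Gamma=\hat R(T^\circ)-\hat R(\hat T),\qquad D=\|\hat\mu_{\hat T}-\hat\mu_{T^\circ}\|_n.
$$

Each rule takes values in a fixed family of at most $(6d)^{2L}$ trees containing $T^\circ$. For grafts the count is at most $(4d)^{2L}2^L$, and for paths we use $L+2k\le2L$.

Let $m$ bound the number of leaves, and put $\eta=(Km+H)/n$. By Lemma 2, for any fixed $\lambda\in(0,1/2]$, with probability at least $1-\alpha$,

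$$
\|\hat\mu_{\hat T}-\mu_{\hat T}\|^2\le4\eta,\qquad R(\hat T)-R_L\le-\Gamma+8\lambda D^2+17\eta+\frac{H}{\lambda n}. \tag{5}
$$

**Grafting.** Lemma 1(a) gives $D^2\le9L\Gamma/j$. With $\lambda=j/(72L)$, the excess in (5) is at most $17\eta+72LH/(jn)$. This proves Proposition 3. The choice $j=1$ gives the order $\epsilon^{-2}$ with $2L-1$ leaves.

**Attaching a path.** The choice of $T_1$ gives
$$
2\hat R(T_1^+)+\gamma(T_1)\le2\hat R(T^\circ)-\gamma(T^\circ).
$$
Thus $\gamma(T_1)+\gamma(T^\circ)\le2\Gamma$, and $0\le\Gamma\le1$. By (3) and Lemma 1(b), $D^2\le C_L\sqrt\Gamma$ for a constant $C_L$ depending only on $L$. Hence $-\Gamma+8\lambda D^2\le16C_L^2\lambda^2$. With $\lambda=n^{-1/3}/2$, the excess is $O(n^{-2/3})$. This gives the order $\epsilon^{-3}$ with $L+2k$ leaves.

**No spare leaves.** For the least squares tree in $\mathcal T_L$, we have $\Gamma\ge0$ and $D\le1$. Taking $\lambda=\epsilon^2/16$ shows that, for every $M\ge L$,

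$$
n^*\le C(KL/\epsilon^2+H/\epsilon^4). \tag{6}
$$

**Upper bound in Proposition 2.** Let $j_0=\lfloor(M-L)/(L-1)\rfloor\ge1$, so that $M\le3j_0L$. Apply Proposition 3 with $j=\min\{L,\ j_0,\ \lceil\sqrt{H/K}\rceil\}$. This gives

$$
n^*\le C\big(KL+H+L\sqrt{KH}+L^2H/M\big)/\epsilon^2.
$$

Combine this with (6) and $H\le CL\log(d/\alpha)$. ∎

### B.3 Proof of the lower bounds in Proposition 1

All outcomes below are Bernoulli with mean $\mu^*$, and unused features are identically zero.

**Every $M$.** Let $X$ be uniform on $L$ coordinate vectors, so that $R_L=0$. In the $KL$ cells set $\mu^*=1/2\pm10\epsilon$, with independent uniform signs.

On the event in (1),
$$
\|\hat\mu-\mu^*\|^2=\|\hat\mu-\mu_{\hat T}\|^2+R(\hat T)\le2\epsilon^2.
$$
The signs of $\hat\mu-1/2$ are then wrong in at most a fraction $0.02$ of the cells. So the expected fraction of wrong signs is at most $0.27$.

Flipping one sign changes $\mu^*$ by a function of squared norm $400\epsilon^2/(KL)$. By Lemma 3(a), each sign is wrong with probability at least $\frac12\{1-\sqrt{1200n\epsilon^2/(KL)}\}$. Therefore

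$$
n^*\ge\frac{KL}{6000\,\epsilon^2}. \tag{7}
$$

**The case $M\le2L-2$.** Use two blocks of $L-1$ features. Let $z_1=(\mathbf1,\mathbf0)$ and $z_2=(\mathbf0,\mathbf1)$ each have mass $p=\epsilon/\sqrt L$. A *neighbor* of $z_i$ is obtained by changing one of its ones to zero. Spread the remaining mass equally over the neighbors. Take $\epsilon\le1/(32\sqrt L)$, so that each neighbor has mass at least $1/(4L)$ and $\delta:=8Lp\le1/4$.

Under hypothesis $i\in\{1,2\}$, the mean in every arm is $1/2+\delta$ at $z_i$, is $1/2$ at the other rare point, and is $0$ elsewhere. A tree with $L$ leaves isolates $z_i$, so $R_L\le p/4$.

A tree with at most $2L-2$ leaves has at most $2L-3$ splits, so it omits one of the $2L-2$ features. Some $z_i$ then shares a leaf with a neighbor, of mass $B$ say. Under hypothesis $i$,

$$
R(T)-R_L\ge\Big(\frac12+\delta\Big)^2\frac{pB}{p+B}-\frac p4\ge p\delta-4Lp^2=4\epsilon^2.
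$$

So no tree is competitive under both hypotheses. The two mean functions differ by squared norm $2p\delta^2=128\sqrt L\,\epsilon^3$. Lemma 3(a) gives $n^*\ge cL^{-1/2}\epsilon^{-3}$.

**The case $M\le L+k-1$.** Put $r=L-2^k$. Use two blocks of $k$ bits and $r$ further *flags*. The support consists of the cube of $4^k$ points with all flags off, and of $r$ points with a single flag on and all bits zero. Give each point mass $p=1/(4^k+r)$. The cube has mass $\pi=4^kp\ge1/2$.

Let $\chi_1,\chi_2\in\{\pm1\}$ be the parities of the two blocks. In every arm, set $\mu^*=1$ at flagged points and
$$
\mu^*=\tfrac12+a_1\chi_1+a_2\chi_2
$$
on the cube. Put $a=2^{-k}/20$ and $\delta=4\epsilon^2/a$, with $\epsilon$ small enough that $\delta\le a$. Under hypothesis $i$, we have $a_i=a+\delta$ and the other coefficient is $a$. Splitting off the flags and then reading block $i$ uses $L$ leaves, so $R_L\le\pi a^2=p/400$.

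If a flagged point shares a leaf with the origin, then $R(T)\ge\frac p2(\frac12-3a)^2\ge0.09p$. The excess is then at least $\pi a\delta$ under both hypotheses.

Otherwise, the path of the origin reads every flag. On the cube, after redundant splits are deleted, $T$ has at most $2^k+k-1$ leaves. Let $P_i$ be the probability that the path of a uniform point of the cube reads all of block $i$. We claim that

$$
P_1+P_2\le1. \tag{8}
$$

Suppose some leaf has depth less than $k$. Then neither block is completed with probability at least $2^{1-k}$, while both are completed with probability at most $(2^k+k-1)4^{-k}\le2^{1-k}$. If instead every leaf has depth at least $k$, then at most $k-1$ splits occur at depth $k$ or more, and no path completes both blocks. This proves (8).

Leaves that complete both blocks come in sibling pairs with opposite values of $\chi_1\chi_2$. The projections of $\chi_1$ and $\chi_2$ on the leaves are therefore orthogonal, and

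$$
R(T)\ge\pi\{a_1^2(1-P_1)+a_2^2(1-P_2)\}.
$$

By (8), the excess under hypothesis $i$ is at least $2\pi a\delta(1-P_i)$. For some $i$ this is at least $\pi a\delta\ge2\epsilon^2$.

Again no tree is competitive under both hypotheses. The mean functions differ by at most $2\delta$, so Lemma 3(a) gives $n^*\ge cL^{-2}\epsilon^{-4}$. ∎

### B.4 Proof of the lower bound in Proposition 2

If $K>L$, or if $L$ is below an absolute constant, then $\Psi\le CKL/\epsilon^2$ and (7) suffices. So assume that $K\le L$ and that $L$ is large. Fix $n$ and a procedure satisfying (1). By (7), $n\ge L$.

**Step 1: the experiments.** Put $\ell=\log L$, $p=3\ell/L$ and $q=1-p$. Let $4L$ features be independent Bernoulli$(p)$ variables, and let $Z_t$ be feature $t$ minus $p$. The number of ones, $|X|$, has mean $12\ell$. Chernoff's bound gives

$$
\mathbb P(|X|>36\ell)\le L^{-15}. \tag{9}
$$

Draw independent uniform parameters $\omega_t\in\{0,1\}$ and $\xi^r_{st}\in\{\pm1\}$, for each feature $t$, each unordered pair $\{s,t\}$, and each $r\le\lfloor K/2\rfloor$. For numbers $0<\delta\le a$ and $b\in\{0,a/\ell\}$ chosen later, define

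$$
F=\sum_t(a+\delta\omega_t)Z_t,\qquad J_r=b\sum_{s<t}\xi^r_{st}Z_sZ_t.
$$

Let $f=F+J_r$ in arm $2r-1$ and $f=F-J_r$ in arm $2r$. If $K$ is odd, let $f=F$ in the last arm. Set

$$
\mu^*=\tfrac12+f\,1\{|X|\le36\ell\}.
$$

When $|X|\le36\ell$ we have $\sum_t|Z_t|\le48\ell$. Also $|f|\le16aL^2$ everywhere. Together with (9), these give

$$
|\mu^*-\tfrac12|\le1248\,a\ell,\qquad\|\mu^*-\tfrac12-f\|\le aL^{-5}. \tag{10}
$$

A subscript $T$ will denote conditional expectation given the leaf and arm. We have $R(T)=\|\mu^*-\frac12\|^2-\|\mu_T-\frac12\|^2$. By (10), $\|\mu_T-\frac12\|^2$ is within $a^2L^{-2}$ of

$$
\|f_T\|^2=\mathbb EF_T^2+\frac2K\sum_r\mathbb EJ_{r,T}^2.
$$

**Step 2: what a tree can explain.** Delete splits on unused features and on features already read along the path. For an internal node $v$ that reads feature $t(v)$, let $\pi_v$ be the probability of reaching $v$ and finding a one there. The *spine* consists of the internal nodes reached by zeros alone. Its weights $\pi_v$ sum to at most one.

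Let $N$ be the number of ones read along the path of $X$. Define

$$
U(T)=\sum_{v\in\text{spine}}\pi_v\,\omega_{t(v)},\qquad\kappa(T)=\mathbb P(N\ge2).
$$

A leaf with at least two ones has mass at most $p^2$, so $\kappa(T)\le Mp^2$.

Reading the features along the path generates a martingale. Summing the variances of its increments gives

$$
\mathbb EF_T^2=q\sum_v\pi_v(a+\delta\omega_{t(v)})^2,\qquad
\mathbb EJ_{r,T}^2=qb^2\sum_v\pi_v\Big(\sum_{s\text{ read above }v}\xi^r_{s\,t(v)}Z_s\Big)^2.
$$

Nodes off the spine contribute at most $4a^2\,\mathbb E[N1_{N\ge2}]$ to the first sum. They contribute at most $b^2\,\mathbb E[N(N+12\ell)^21_{N\ge2}]$ to the second. Since $N\le|X|\le4L$, (9) bounds both contributions by $Ca^2\ell\{\kappa(T)+L^{-2}\}$.

The spine contributes at most $q\{a^2+(2a\delta+\delta^2)U(T)\}$ to the first sum. It contributes at most $b^2p^3S_r$ to the second, where

$$
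S_r=\max\ \sum_{j}\Big(\sum_{i<j}\xi^r_{t_it_j}\Big)^2
$$

and the maximum is over all orderings $t_1,\dots,t_{4L}$ of the features. For a fixed ordering, the inner sums are independent and satisfy the premise of (2) with $\sigma^2=4L$. Hence

$$
\mathbb ES_r\le16L\log\{(4L)!\,2^{2L}\}\le CL^2\ell.
$$

Let $\mathcal E$ be the event that $\frac2K\sum_rS_r\le100CL^2\ell$ and $\sum_t\omega_t\ge L$. Markov's and Hoeffding's inequalities give $\mathbb P(\mathcal E)\ge0.98$.

On $\mathcal E$, the spine's contribution to $\frac2K\sum_r\mathbb EJ_{r,T}^2$ is at most $Ca^2\ell^2/L$. Moreover, some tree in $\mathcal T_L$ is a spine of $L-1$ features with $\omega_t=1$. For that tree,
$$
\mathbb EF_T^2=q(a+\delta)^2(1-q^{L-1})\ge q(a+\delta)^2(1-L^{-2}).
$$

Subtracting these bounds, there is an absolute constant $C_1\ge125$ such that, on $\mathcal E$, every tree satisfies

$$
R(T)-R_L\ \ge\ a\delta\{1-U(T)\}-C_1a^2\ell\{\kappa(T)+\ell/L\}. \tag{11}
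$$

**Step 3: the signal sizes.** For a small absolute constant $c_0$, set

$$
\delta=\frac{c_0}{\ell}\sqrt{\frac Ln},\qquad
\kappa_0=\max\Big\{\frac\ell L,\ \delta,\ \min\big(Mp^2,(KL)^{-1/2}\big)\Big\},\qquad
a=\frac{\delta}{40C_1\ell\kappa_0}.
$$

Take $b=0$ if $Mp^2\le(KL)^{-1/2}$, and $b=a/\ell$ otherwise.

Since $n\ge L$, small $c_0$ and large $L$ ensure that $\kappa_0\le1/(40C_1\ell)$. Thus $\delta\le a$, as required. Since $\kappa_0\ge\delta$, we have $a\ell\le1/(40C_1)$. So (10) places $\mu^*$ in $[1/4,3/4]$.

Flipping one $\omega_t$ changes $\mu^*$ by a function $\Delta$ with

$$
\sup|\Delta|\le c_0/\ell,\qquad n\|\Delta\|^2\le n\delta^2p=3c_0^2/\ell.
$$

If $b>0$, then $\kappa_0\ge(KL)^{-1/2}$ and so $b\le\delta\sqrt{KL}/\ell^2$. Flipping one $\xi^r_{st}$ therefore gives

$$
\sup|\Delta|\le2b\le\ell^{-2},\qquad n\|\Delta\|^2\le8nb^2p^2/K\le72c_0^2/\ell^4.
$$

Call a parameter *hidden* if flipping it changes the log likelihood by at most $0.1$ in absolute value. By Lemma 3(b), each parameter fails to be hidden with probability at most $2L^{-3}$. Let $\Omega_0$ be the event that all $\omega_t$ are hidden. For each $r\ge1$, let $\Omega_r$ be the event that all $\xi^r_{st}$ are hidden. Each of these events has probability at least $0.99$.

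Whether a parameter is hidden is determined by the data and the other parameters. Given these, each value of a hidden parameter has probability at least $1/(1+e^{0.1})>0.47$.

**Step 4: one of the two requirements fails.** Let $\mathcal D$ denote the data together with the procedure's randomness. It determines $\hat T$, $\hat\mu$ and $\kappa(\hat T)$. We define $V\in[0,1]$ in two cases.

*Case $\kappa(\hat T)\le\kappa_0$.* Put $V=1-U(\hat T)$. By Step 3,
$$
\mathbb E[V\mid\mathcal D]\ge0.47\,\mathbb P(\Omega_0\mid\mathcal D).
$$
On $\mathcal E\cap\{V\ge0.1\}$, inequality (11) gives

$$
R(\hat T)-R_L\ge\frac{a\delta}{10}-2C_1a^2\ell\kappa_0=2C_1a^2\ell\kappa_0.
$$

*Case $\kappa(\hat T)>\kappa_0$.* Here $b=a/\ell$, because $b=0$ would force $\kappa(\hat T)\le Mp^2\le\kappa_0$.

Consider a leaf $B$ whose first two ones are at features $s$ and $t$. Flipping $\xi^r_{st}$ changes $f_{\hat T}$ on $B$, in arm $2r-1$, by $2bq^2\ge b$. So for at least one value of this parameter, the error $|\hat\mu-\frac12-f_{\hat T}|$ in that cell is at least $b/2$.

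Among the pairs $(B,r)$ in which $B$ has at least two ones, let $V$ be the share with such an error, weighting each leaf by its mass. By Step 3, $\mathbb E[V\mid\mathcal D]$ is at least $0.47$ times the average over $r\ge1$ of $\mathbb P(\Omega_r\mid\mathcal D)$.

The arms $2r-1$ make up at least a third of all arms. Thus $V\ge0.1$ implies $\|\hat\mu-\frac12-f_{\hat T}\|^2\ge b^2\kappa_0/120$. By (10) and $\kappa_0\ge\ell/L$, this yields

$$
\|\hat\mu-\mu_{\hat T}\|^2\ge\frac{a^2\kappa_0}{500\,\ell^2}.
$$

Combining the two cases, $\mathbb EV\ge0.47\times0.98>0.46$. Hence $\mathbb P(V\ge0.1)\ge0.36$, and $\mathcal E\cap\{V\ge0.1\}$ has probability greater than $1/4$. It must therefore meet the event in (1). We conclude that

$$
\epsilon^2\ge\frac{a^2\kappa_0}{500\,\ell^2}\ge\frac{c\,\delta^2}{\ell^4\kappa_0}.
$$

**Step 5: solving for $n$.** According to which term attains the maximum defining $\kappa_0$, we get respectively

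$$
n\ge\frac{cL^2}{\ell^7\epsilon^2},\qquad n\ge\frac{cL}{\ell^{10}\epsilon^4},\qquad\text{or}\qquad n\ge\frac{c\max\{L^3/M,\ K^{1/2}L^{3/2}\}}{\ell^8\epsilon^2}.
$$

Since $K\le L\le M$, we have $L^2\ge\max\{L^3/M,K^{1/2}L^{3/2}\}$. Together with (7), each alternative gives $n\ge c\Psi/\ell^{10}$. ∎

### B.5 Proof of Proposition 4

**Part (a).** Choose the least squares partition in $\mathcal P$. Then separate from one of its cells the intersection with one cell of another member of $\mathcal P$, making these choices to minimize $\hat R$. The possible outputs form a family of at most $L^2|\mathcal P|^2$ partitions, which contains $\mathcal P$.

In the proof of Lemma 1(a), $G$ is a sum over at most $L^2$ intersections. By (3), separating one intersection gains at least its term. So that lemma holds with $L^2$ in place of $L/j$. Apply Lemma 2 with $\lambda=1/(72L^2)$ and $H=\log(3L^2|\mathcal P|^2/\alpha)$.

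**Part (b).** For the upper bounds, repeat Section B.2 with trees of depth at most $k$ in place of $\mathcal T_L$, where $L=2^k$. Grafting produces depth at most $2k$.

If $k'<2k$, use the parity experiment without flags. No path can complete both blocks, so (8) holds and the $\epsilon^{-4}$ bound follows. The $\epsilon^{-2}$ lower bound follows from the argument for (7) with a single support point. ∎

### B.6 Additional Lemmas

**Lemma 2 (From the sample to the population).** *Suppose Assumption 1 holds. Let $\mathcal C$ be a fixed family of partitions with at most $m$ cells, and fix $T^\circ\in\mathcal C$. Let $H\ge\log(3|\mathcal C|/\alpha)$, $\eta=(Km+H)/n$ and $0<\lambda\le1/2$. With probability at least $1-\alpha$, every $T\in\mathcal C$ satisfies $\|\hat\mu_T-\mu_T\|^2\le4\eta$ and*

$$
R(T)-R(T^\circ)\le\hat R(T)-\hat R(T^\circ)+8\lambda\|\hat\mu_T-\hat\mu_{T^\circ}\|_n^2+17\eta+\frac H{\lambda n}.
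$$

*Proof.* For each $T$ we use three events, each failing with probability at most $e^{-H}$. Index the cells formed by leaf and arm by $i$. Let $p_i$, $n_i$ and $e_i$ be their probabilities, counts and estimation errors.

First, condition on the cell memberships. Hoeffding's lemma and (2) give $\mathbb Ee^{n_ie_i^2}\le\sqrt2$, and the cells are independent. Markov's inequality yields

$$
\|\hat\mu_T-\mu_T\|_n^2=\frac1n\sum_in_ie_i^2\le\eta. \tag{12}
$$

Second, a union of cells with probability $p$ and count $N$ satisfies $\mathbb Ee^{np/2-N}\le1$. A union bound over at most $2^{Km}$ such sets gives $\sum_i(np_i-2n_i)_+\le2n\eta$. Since $e_i^2\le1$,

$$
n\|\hat\mu_T-\mu_T\|^2\le2\sum_in_ie_i^2+\sum_i(np_i-2n_i)_+\le4n\eta.
$$

Third, let $Q=(Y-\mu_T)^2-(Y-\mu_{T^\circ})^2$. Then $\mathbb EQ=R(T)-R(T^\circ)$ and $|Q|\le\min\{1,2|\mu_T-\mu_{T^\circ}|\}$. The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives $\mathbb Ee^{-\lambda Q-\lambda^2Q^2}\le e^{-\lambda\mathbb EQ}$. By Markov's inequality,

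$$
\mathbb EQ\le P_nQ+\lambda P_nQ^2+\frac H{\lambda n}.
$$

Take a union bound over $\mathcal C$. By Pythagoras and (12), $P_nQ\le\hat R(T)-\hat R(T^\circ)+\eta$. Applying (12) to both partitions gives

$$
P_nQ^2\le4\|\mu_T-\mu_{T^\circ}\|_n^2\le8\|\hat\mu_T-\hat\mu_{T^\circ}\|_n^2+32\eta.
$$

Substitute these bounds and use $\lambda\le1/2$. ∎

**Lemma 3 (Nearby experiments).** *Consider two experiments with Bernoulli outcomes and the same law of $(X,W)$. Suppose their mean functions differ by $\Delta$, and both lie in $[1/4,3/4]$ wherever they differ.*

*(a) The total variation distance between the two samples is at most $\sqrt{3n}\,\|\Delta\|$. If no tree is competitive under both experiments, then (1) with $\alpha\le1/4$ requires $n\ge1/(12\|\Delta\|^2)$.*

*(b) There is an absolute constant $c_*>0$ with the following property. If $\ell\ge1$ and $\max\{\sup|\Delta|,\ n\|\Delta\|^2\}\le c_*/\ell$, then the log likelihood ratio $\Lambda$ satisfies $\mathbb P(|\Lambda|>0.1)\le2e^{-3\ell}$ under either experiment.*

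*Proof.* For $u,v\in[1/4,3/4]$, the Kullback–Leibler divergence between the Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/\{v(1-v)\}\le6(u-v)^2$. Pinsker's inequality gives the first claim in (a). If no tree is competitive under both experiments, the two success events are disjoint. The distance must then be at least $1-2\alpha\ge1/2$.

For (b), $\Lambda$ is a sum of independent terms, each at most $4|\Delta(X_i,W_i)|$ in absolute value. Its mean is at most $6n\|\Delta\|^2$ in absolute value, and its variance is at most $16n\|\Delta\|^2$. For small $c_*$ the mean is at most $0.05$ in absolute value. Bernstein's inequality then gives $\mathbb P(|\Lambda|>0.1)\le2\exp(-c\ell/c_*)\le2e^{-3\ell}$. ∎
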